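# Occupancy Realizability Suffices for Efficient Global Policy Optimization in General Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with general utilities (RLGU), an agent maximizes a concave function of its occupancy measure. Policy gradient (PG) methods scale to large state spaces by fitting this measure with a density model. Their global optimality has so far required an invertibility condition on the policy class or a linear transition model. We show that realizability of occupancy measures is enough. Our method reweights the policy gradient, uses its maximum likelihood critic to explore, and only runs episodes from the initial distribution.

If the optimal occupancy measure lies in a known $k$-dimensional space and a critic with $m$ parameters realizes the state occupancies of the iterates, the method finds an $\epsilon$-optimal policy with $\tilde O(\mathrm{poly}(k)\,m\,(1-\gamma)^{-3}\epsilon^{-2})$ episodes. Apart from fitting the critic, it runs in polynomial time. If a possibly nonlinear $m$-parameter class contains the state occupancies of all policies, no features are needed: the method competes with any finite policy class using polynomially many episodes and empirical optimization calls. Neither result assumes low-rank dynamics, a value function class, an exploratory initial distribution or a smooth utility.

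## 1 Introduction

Imitation learning, pure exploration and constrained control can all be posed as maximizing a concave function of the state-action occupancy measure (Hazan et al., 2019; Zhang et al., 2020; Zahavy et al., 2021). The policy gradient of such an objective depends on the occupancy measure of the current policy, which cannot be tabulated in a large problem. Barakat et al. (2025) therefore fit it by maximum likelihood estimation (MLE) in a class with $m$ parameters. They prove global optimality with $\tilde O(m\epsilon^{-4})$ samples, whatever the number of states.

It has remained unclear whether good occupancy models are enough to solve RLGU efficiently:

- The guarantee of Barakat et al. (2025) needs an overparametrization assumption. The map from parameters to occupancy measures must be locally invertible in the direction of the optimum, with a uniformly Lipschitz inverse. As they note, this is hard to verify beyond tabular policies.
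- Huang et al. (2023) explore with occupancy models and make no such assumption. However, they need low-rank dynamics and they enumerate the policy class. They leave computational feasibility open.

**Main contributions.** We remove both obstacles. Let $H=1/(1-\gamma)$.

- We prove a gradient domination inequality for policies parametrized by an occupancy model (Theorem 1). It has no distribution mismatch coefficient, and it survives estimation from the current policy's own episodes, however poorly that policy explores (Theorem 2).
- For linear occupancy models we obtain global optimality in polynomial time at the optimal rate $\epsilon^{-2}$ (Theorem 3 and Corollary 1). The actor's features only have to approximate the occupancy measure of one good policy.
- For general models we give an oracle-efficient algorithm whose complexity is polynomial in the number of parameters of the occupancy class (Theorem 4). Its only assumption on the MDP is that this class contains the state occupancies of all policies.
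- We show that without a critic, exponentially many episodes can be necessary even when the actor's features are exact (Proposition 2).

To our knowledge, Theorems 3 and 4 are new even for expected returns.

**Related Works.** Global guarantees for PG in RLGU under invertibility conditions appear in Zhang et al. (2020, 2021) and Barakat et al. (2023, 2025). Huang and Jiang (2024) compute policy gradients through occupancy models and leave global optimality for general utilities open. Lin et al. (2026) give efficient algorithms for concave utilities in linear and bilinear MDPs.

For expected returns, classical analyses combine an exploratory restart distribution with policy completeness or compatible value approximation (Kakade and Langford, 2002; Agarwal et al., 2021). Krishnamurthy et al. (2025) and Li (2026) study what is lost without completeness. Amortila et al. (2024a) explore using both density ratio and value function classes. Van der Laan and Kallus (2026) show that ratio realizability suffices for offline evaluation. Section 4.6 gives a closer comparison and credits the techniques we use.

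**Notation.** Functions on finite sets are treated as vectors, with inner product $\langle\cdot,\cdot\rangle$. A function of the state is also read as a function of the state-action pair. We write $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, so that $\|p-p'\|_1\le 2h(p,p')$ for distributions. The notation $\tilde O$ hides polylogarithmic factors, none of which involves the number of states explicitly.

## 2 Problem Formulation

**MDP with general utility.** The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, an unknown kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Let $\mathcal X=\mathcal S\times\mathcal A$. All policies are stationary. A policy $\pi$ has occupancy measures
$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\rho,\pi}(s_t=s),\qquad \lambda^\pi(s,a)=d^\pi(s)\pi(a|s).$$
With $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$, they satisfy the flow identity
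$$\langle\lambda^\pi,V-\gamma PV\rangle=(1-\gamma)\langle\rho,V\rangle\qquad\text{for all }V:\mathcal S\to\mathbb R. \tag{1}$$

**Policy optimization.** The goal is to maximize $F(\lambda^\pi)$ for a known utility $F$. The agent runs episodes that start from $\rho$ and may end them at any time. It cannot reset to a state of its choice. Running $\pi$ and stopping with probability $1-\gamma$ at each state produces a sample from $d^\pi$.

**Assumption 1 (Concavity).** For each distribution $\lambda$ on $\mathcal X$ there is a pseudo-reward $r_\lambda\in[0,1]^{\mathcal X}$ such that $F(\lambda')\le F(\lambda)+\langle r_\lambda,\lambda'-\lambda\rangle$ for all distributions $\lambda'$.

After rescaling, this covers every concave utility with bounded supergradients. Examples are expected returns, smoothed entropy, minima of several returns and negative total variation distance to an expert. It implies
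$$|F(\lambda)-F(\lambda')|\le\tfrac12\|\lambda-\lambda'\|_1. \tag{2}$$
In running times, evaluating $F$, an entry of $r_\lambda$, a feature or a model counts as one operation.

## 3 Gradient Domination Beyond the Tabular Setting

We parametrize the policy by a model of its occupancy measure, as in the dual linear programming approach of Abbasi-Yadkori et al. (2019). Given features $\phi:\mathcal X\to\mathbb R^k$ and $\omega\in\mathbb R^k$, set
$$q_\omega=\langle\omega,\phi\rangle,\qquad Z_\omega(s)=\sum_a[q_\omega(s,a)]_+,\qquad \pi_\omega(a|s)=\frac{[q_\omega(s,a)]_+}{Z_\omega(s)}.$$
The policy is uniform where $Z_\omega(s)=0$. The model $q_\omega$ need not be a valid occupancy measure. With $I_\omega=\mathbf 1\{q_\omega>0\}$, define
$$u_\omega(s,a)=(I_\omega\phi)(s,a)-\pi_\omega(a|s)\sum_{a'}(I_\omega\phi)(s,a'),\qquad v_\omega=(1-I_\omega)\phi.$$
Away from the zeros of $q_\omega$ we have $u_\omega=Z_\omega\nabla_\omega\pi_\omega$. At every pair,
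$$\langle\omega,u_\omega(s,a)\rangle=0,\qquad\langle\omega,v_\omega(s,a)\rangle\le0. \tag{3}$$

**Remark 1 (The ordinary gradient can fail).** Let $\mathcal S=\mathcal A=\{1,2\}$, let the next state equal the action, let $\rho$ be uniform and let $\gamma>1/2$. The reward is $1$ at $(1,1)$, $1/2$ at $(2,2)$ and $0$ elsewhere. Take $\phi_1$ to be the occupancy measure of the optimal policy, which always plays $1$, and take $\phi_2(s,a)=\frac12\mathbf 1\{a=2\}$. Along $\omega=(t,1)$, the return is constant for $t\le0$ and has right derivative $\frac12(1-\gamma^2)(\frac12-\gamma)<0$ at $t=0$. So $(0,1)$ is a local maximum, with half the optimal return.

**Stopped values.** Fix $\pi=\pi_\omega$, a reward $r\in[0,1]^{\mathcal X}$ and a stopping probability $b:\mathcal S\to[0,1]$. A *stopped rollout* from $(s,a)$ proceeds as follows.

1. With probability $1-\gamma$, return $Hr(s,a)$. Otherwise move to $s'\sim P(\cdot|s,a)$.
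2. With probability $b(s')$, return $2H$. Otherwise draw $a'\sim\pi(\cdot|s')$ and repeat from $(s',a')$.

The returned value lies in $[0,2H]$. Its mean $Q(s,a)$ satisfies
$$Q=r+\gamma PV,\qquad V=2Hb+(1-b)\bar Q,\qquad \bar Q(s)=\sum_a\pi(a|s)Q(s,a).$$
Our search direction is
$$G=\sum_{s,a}(1-b(s))\big[u_\omega Q+2Hv_\omega\big](s,a)=\sum_{s,a}(1-b(s))\,\phi(s,a)\,\zeta(s,a), \tag{4}$$
where $\zeta=I_\omega(Q-\bar Q)+2H(1-I_\omega)$. The two sums agree state by state. When $b=0$ and $q_\omega>0$, $G$ is the usual policy gradient with the state weights $d^\pi$ replaced by the model's weights $Z_\omega$.

**Theorem 1 (Gradient domination without mismatch).** We have $\langle G,\omega\rangle\le0$. For every $\omega^*\in\mathbb R^k$ and every policy $\pi^*$ with occupancy measure $\lambda^*$,
$$\langle r,\lambda^*-\lambda^\pi\rangle+\langle b,|q_{\omega^*}|\rangle\le\langle G,\omega^*\rangle+2H\langle b,d^\pi\rangle+2H\|q_{\omega^*}-\lambda^*\|_1.$$
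If $b=1$ and $q_{\omega^*}=0$ on a set of states $U$, the last norm may be taken over the states outside $U$ only.

Two comments explain how this is used.

- With $r=r_{\lambda^\pi}$, the first term is at least the optimality gap $F(\lambda^*)-F(\lambda^\pi)$.
- The function $b$ lets us ignore states that $\pi$ rarely visits. The cost of doing so is measured under $d^\pi$, where it is small. The comparator's mass on those states appears on the favorable side, where it will absorb estimation errors.

**Proof.** The first claim follows from (3). Put $A=Q-\bar Q$. Since $0\le V\le2H$, we have $0\le Q\le1+2\gamma H=2H-1$. By the definition of $V$,
$$Q-V=(1-b)A-b(2H-Q).$$
It follows that $Q-V\le(1-b)A-b$. Since $\sum_a\pi(a|s)A(s,a)=0$, it also follows that $\langle\lambda^\pi,Q-V\rangle\ge-2H\langle b,d^\pi\rangle$. By (1), $\langle\lambda^*-\lambda^\pi,Q-V\rangle=\langle r,\lambda^*-\lambda^\pi\rangle$. Together these give
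$$\langle\lambda^*,(1-b)A-b\rangle\ge\langle r,\lambda^*-\lambda^\pi\rangle-2H\langle b,d^\pi\rangle. \tag{5}$$
Because $\zeta\ge A$ and $|\zeta|\le2H$, at every pair we have
$$(1-b)q_{\omega^*}\zeta-b|q_{\omega^*}|\ge\lambda^*\big((1-b)A-b\big)-2H|q_{\omega^*}-\lambda^*|.$$
On $U$ this holds without the last term, since it then reads $0\ge-\lambda^*$. Sum over $\mathcal X$ and apply (4) and (5). ∎

## 4 Global Optimality from Occupancy Realizability

### 4.1 Challenges

The direction $G$ is a sum over all states, while our samples come from $d^\pi$. Importance weights $1/d^\pi$ can be exponentially large, and a density estimate says little about them where $d^\pi$ is small. We therefore regularize the weights and choose $b$ to be the fraction of each state's contribution that the regularization discards.

To set the scale, fix a distribution $\nu$ on $\mathcal X$ and a constant $C\ge1$ such that $|\phi_i|\le C\nu$ for all $i$. This *envelope* depends only on the features, and the agent need not be able to reach it. We write $\nu(s)$ and $\nu(a|s)$ for its marginal and conditional.

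### 4.2 Occupancy Estimation and Proposed Algorithm

We use the regularity conditions of Barakat et al. (2025), with rescaled parameters. Realizability is stated separately in each result.

**Assumption 2 (Critic class).** The class $\mathcal D=\{p_\theta:\theta\in\Theta\}$ consists of distributions on $\mathcal S$, with $\Theta\subseteq[-1,1]^m$ and $m\ge1$. It satisfies $|p_\theta(s)-p_{\theta'}(s)|\le\ell(s)\|\theta-\theta'\|_\infty$. We set $C_0=1+2\sum_s\ell(s)$.

**Proposition 1 (MLE).** Let $d\in\mathcal D$, and let $\hat d\in\mathcal D$ maximize the total log-likelihood of $n$ independent samples from $d$, up to an additive error of $1$. With probability at least $1-\delta$,
$$h^2(\hat d,d)\le\frac{6+4m\log\lceil nC_0\rceil+4\log(1/\delta)}{n}.$$

> **Algorithm 1: Reweighted PG with optimistic stopping**
>
> Input: $\phi,\nu,\kappa,N,T$ and an update rule. For $t=1,\dots,T$, with $\pi=\pi_{\omega_t}$:
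>
> 1. *Critic.* Fit a distribution $\hat d_t$ to samples from $d^\pi$. Set $\hat\lambda_t=\hat d_t\cdot\pi$ and $r=r_{\hat\lambda_t}$.
> 2. *Stopping rule.* Set $D(s)=\hat d_t(s)+\kappa\nu(s)$ and $b(s)=\kappa\nu(s)/D(s)$.
> 3. *Gradient.* In each of $N$ new episodes, run $\pi$ to reach $s\sim d^\pi$. Play $a\sim\beta(\cdot|s)=\frac12\pi(\cdot|s)+\frac12\nu(\cdot|s)$ and continue with a stopped rollout, which returns $Y$. Let $g_t$ be the average of the vectors
> $$\xi=\frac{u_{\omega_t}(s,a)\,Y+2H\,v_{\omega_t}(s,a)}{D(s)\,\beta(a|s)}.$$
> 4. *Actor.* Compute $\omega_{t+1}$ from $g_t$ by the update rule.
>
> Return the policy $\pi_{\omega_t}$ with the largest $F(\hat\lambda_t)$.

Where $\nu(s)=0$, we take $b(s)=0$, $\xi=0$ and $\nu(\cdot|s)$ uniform. Episodes have expected length at most $2H$.

For $U\subseteq\mathcal S$, let $g_t^U$ be computed from the same episodes, with $Y$ replaced by $2H$ whenever the rollout moves to a state in $U$. Thus $g_t^\emptyset=g_t$. Nonempty sets are needed only in Section 4.4.

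**Theorem 2 (Gradient domination from episodes).** Let Assumption 1 hold and let $\epsilon_0\in(0,1]$. Set
$$\kappa=\frac{\epsilon_0}{8H},\qquad\sigma=\frac{\epsilon_0}{32\sqrt{H^3C}},\qquad N\ge\frac{\log(1/\delta)}{\sigma^2}. \tag{6}$$
Condition on the history before step 3 of iteration $t$, and suppose that $h(\hat d_t,d^\pi)\le\sigma$. Then the following hold.

(i) $\langle g_t,\omega_t\rangle\le0$.

(ii) Fix a policy with occupancy measure $\lambda^*$, a vector $\omega^*$ with $|q_{\omega^*}|\le C\nu$, and a set $U$ on which $q_{\omega^*}$ vanishes. With probability at least $1-\delta$,
$$F(\lambda^*)-F(\lambda^\pi)\le\langle g_t^U,\omega^*\rangle+2Hd^\pi(U)+2H\sum_{s\notin U,\,a}|q_{\omega^*}-\lambda^*|(s,a)+\epsilon_0.$$

(iii) If $\|\phi(x)\|_2\le C\nu(x)$ for all $x$, then $\|g_t\|_2\le20HC$ with probability at least $1-\delta$.

### 4.3 Global Optimality with Linear Occupancy Models

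In this subsection we assume $\|\phi(x)\|_2\le C\nu(x)$ and define the approximation error of a policy by
$$\epsilon_{\rm app}(\pi)=\min_{\|\omega\|_2\le1}\|q_\omega-\lambda^\pi\|_1.$$
The normalization is a choice of basis. By Lewis (1978), every $k$-dimensional space of functions on $\mathcal X$ has a basis with $\sum_x\phi(x)\phi(x)^\top/\|\phi(x)\|_2=I$. Taking traces gives $\sum_x\|\phi(x)\|_2=k$, so $C=k$ is admissible. Evaluating the quadratic form at $\omega$ gives $\|\omega\|_2\le\|q_\omega\|_1$, so every distribution in the space has its parameter in the unit ball.

Theorem 2 says that $g_t$ separates a suboptimal $\omega_t$ from the comparator's parameter. Several update rules can exploit this. Let $\alpha=\epsilon/(80HC)$.

**(a) Gradient ascent.** Take $\omega_1=0$ and $\omega_{t+1}=\omega_t+\eta g_t$ for any $\eta>0$, with $T=\lceil\alpha^{-2}\rceil$.

**(b) Preconditioned gradient ascent.** Take $\omega_1=0$, $M_1=I$, $R_t=(1+\frac1{4k^2})^{(t-1)/2}$ and $T=\lceil11k^2\log(e/\alpha)\rceil$. With the convention $0/0=0$, set
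$$\bar g_t=\frac{g_t}{\sqrt{g_t^\top M_t^{-1}g_t}},\qquad M_{t+1}=M_t+\frac{\bar g_t\bar g_t^\top}{k},\qquad\omega_{t+1}=\omega_t+\frac{R_t}{2k}M_{t+1}^{-1}\bar g_t.$$

**(c) Cutting planes.** Run the method of Vaidya (1996) on $[-2,2]^k$ with the cuts $\langle g_t,\omega-\omega_t\rangle\ge0$, for $T=O(k\log(k/\alpha))$ steps.

**Theorem 3 (Linear occupancy models).** Let Assumption 1 hold and let $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with rule (a), (b) or (c), using (6) with $\epsilon_0=\epsilon/2$ and with $\delta/(3T)$ in place of $\delta$. Suppose that each call to the critic has Hellinger error at most $\sigma$ with conditional probability at least $1-\delta/(3T)$. Then, with probability at least $1-\delta$, the output $\hat\pi$ satisfies
$$F(\lambda^{\hat\pi})\ge\max_\pi\big\{F(\lambda^\pi)-2H\epsilon_{\rm app}(\pi)\big\}-\epsilon.$$

The maximum is over all policies, and the approximation error is multiplied by neither a mismatch coefficient nor the dimension. Any density estimator can serve as the critic. For MLE, Proposition 1 requires $n=\tilde O(m/\sigma^2)$ samples per iteration, and the total $T(n+N)$ is as follows.

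**Corollary 1.** Let Assumptions 1 and 2 hold, and suppose that $d^{\pi_\omega}\in\mathcal D$ for all $\omega$. The conclusion of Theorem 3 holds with
$$\tilde O\Big(\frac{k^2CmH^3}{\epsilon^2}\Big)\text{ episodes for rule (b)},\qquad\tilde O\Big(\frac{kCmH^3}{\epsilon^2}\Big)\text{ episodes for rule (c)}.$$
Apart from the $T$ calls to MLE, the expected running time is polynomial in these quantities and $|\mathcal A|$.

When $\mathcal D$ consists of the mixtures of $m$ known distributions, MLE is a concave program over the simplex, so the whole algorithm runs in polynomial time.

### 4.4 Global Optimality with General Occupancy Models

We now dispense with features. The agent has the class $\mathcal D$ and a finite, possibly exponentially large policy class $\Pi$. It can evaluate and sample from the members of $\mathcal D$ and from $\nu_0=(p_{\theta_0}+2\ell)/C_0$, for some fixed $\theta_0\in\Theta$. Every $p\in\mathcal D$ satisfies $p\le C_0\nu_0$.

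Let $\epsilon_0=\epsilon/16$. Divide each parameter axis into $\lceil2HC_0/\epsilon_0\rceil$ equal intervals, and let $\mathcal D_0$ contain one model from each cell that meets $\Theta$. Every model is within $\epsilon_0/(2H)$ of $\mathcal D_0$ in $\ell_1$. A *candidate* is a pair $i=(p_i,\pi_i)\in\mathcal D_0\times\Pi$.

We access candidates through an *empirical optimization oracle*. It receives polynomially many trajectories, each with an efficiently computable score that depends only on the values of $p_i$ and $\pi_i$ at the states of that trajectory. It returns a candidate with the largest total score.

The products $p_i\pi_i$ could serve directly as features, but their envelope may have exponentially large mass. We instead clip them to a small envelope $\bar\nu$, and enlarge it only when the data show that the clipping matters.

> **Algorithm 2: Reweighted PG with a learned envelope**
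>
> Start with $\bar\nu=\nu_0$. In each phase, set
> $$U_i=\{s:p_i(s)>\bar\nu(s)\},\qquad\phi_i(s,a)=p_i(s)\mathbf 1\{s\notin U_i\}\pi_i(a|s),\qquad\nu(s,a)=\frac{\bar\nu(s)}{|\mathcal A|\,\|\bar\nu\|_1}.$$
> Run Algorithm 1 over the simplex of candidates, with the proximal gradient update (11) of Appendix A.4. After each step 3, use the oracle to maximize
> $$\tau_i=(g_t^{U_i})_i-(g_t)_i+2H\,\tilde d_t(U_i),$$
> where $\tilde d_t$ is the empirical distribution of the $N$ sampled states $s$. If the maximizer has $\tau_i>2\epsilon_0$, replace $\bar\nu$ by $\bar\nu+p_i$ and start a new phase. If a phase completes $T$ iterations, return its output.

The vectors $g_t$ are represented by their episodes, and each $\omega_t$ has polynomially many nonzero entries. The candidates are never enumerated.

**Theorem 4 (General occupancy models).** Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1)$, and suppose that $d^\pi\in\mathcal D$ for every policy $\pi$. With probability at least $1-\delta$, Algorithm 2 with the parameters of Appendix A.4 returns a policy satisfying
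$$F(\lambda^{\hat\pi})\ge\max_{\pi\in\Pi}F(\lambda^\pi)-\epsilon.$$
The numbers of episodes, MLE calls and oracle calls, and the expected remaining running time, are
$$\mathrm{poly}\big(m,\ |\mathcal A|,\ H,\ 1/\epsilon,\ \log|\Pi|,\ \log C_0,\ \log(1/\delta)\big).$$
If realizability holds only for the policies in $\Pi$ and those that the algorithm runs, the same statement holds with $C_0$ in place of $\log C_0$, on starting from $\bar\nu=C_0\nu_0$.

The theorem covers low-rank MDPs, $P(s'|s,a)=\langle f(s,a),\psi(s')\rangle$, with known $\rho$ and $\psi$ and an unknown bounded $f$. It also covers the case where $\psi$ is only known to lie in a finite set $\Upsilon$. One extra parameter can index $\Upsilon$, which increases $\log C_0$ by $O(\log|\Upsilon|)$.

Low rank is not required. If $P(s'|s,a)=P_0(s'|s)+\langle f(s,a),\psi(s')\rangle$ for an arbitrary kernel $P_0$, the state occupancies still lie in an affine space of dimension at most that of $\psi$.

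### 4.5 Lower Bounds

**Proposition 2.** The following hold for known linear utilities, with features normalized as in Section 4.3.

(i) *The critic cannot be dropped.* For each integer $H\ge2$ there is a family of MDPs with common features, $k=C=2H+2$, in which an optimal policy has $\epsilon_{\rm app}=0$. Any algorithm that finds a $1/16$-optimal policy with probability at least $1/2$ on every member needs at least $2^{H-4}-1$ episodes.

(ii) *The factor $H$ on the approximation error is necessary.* For each $K$ there is a family with $k=C=2$ and a realizable critic with $m=1$, on which any algorithm using $K$ episodes has worst-case expected gap at least $\frac\gamma4H\epsilon_{\rm app}(\pi^*)>0$. Here $\pi^*$ is an optimal policy.

(iii) *The rate in $\epsilon$ is optimal.* For small $\epsilon$ and a small constant $\delta$, the setting of Corollary 1 requires $\Omega(C/\epsilon^2)$ episodes in the worst case, even with exact features and $m=1$.

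### 4.6 Novelty and Comparison to Prior Work

**Comparison to Barakat et al. (2025).** We keep their architecture of a PG actor and an MLE critic. Corollary 1 replaces overparametrization by realizability of one occupancy measure, drops smoothness, and improves $\epsilon^{-4}$ to $\epsilon^{-2}$. Theorem 4 shows that no condition on the actor is needed when the critic class is realizable for all policies. We do change the parametrization and the gradient, and we return the best iterate where they return the last. Remark 1 shows that the ordinary gradient would not suffice.

**Comparison to Huang et al. (2023) and Lin et al. (2026).** Both works assume factorized transitions over a finite horizon. Theorem 4 gives an oracle-efficient answer to the computational question of the first, for online discounted problems and with an output that may lie outside $\Pi$. The second obtains an $\epsilon^{-2}$ rate, up to a projection error, for smooth utilities with separable or local gradients. It relies on known features in which transitions are linear. We assume no features for transitions or values.

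**Comparison to Abbasi-Yadkori et al. (2019).** The rectified linear parametrization is theirs. They minimize penalized flow violations, which requires a known MDP and access to $P^\top\phi$. We only observe episodes from $\rho$.

**Techniques.** Paying a large reward at poorly visited states goes back to Brafman and Tennenholtz (2002), and Agarwal et al. (2020) use such bonuses for PG. The regularized weight is a form of implicit exploration (Neu, 2015), and Luo et al. (2021) cancel its bias with bonuses in tabular policy optimization. Ratios of the form $\nu/(d+\kappa\nu)$ appear as exploration objectives in Amortila et al. (2024b). Rules (a) and (b) are analyzed as the perceptron (Novikoff, 1962) and the ellipsoid method (Shor, 1977). The new steps are the inequality of Theorems 1 and 2, which needs only a Hellinger guarantee from the critic, and the test that learns the envelope.

## 5 Conclusion

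Realizable occupancy models are enough to solve concave RLGU to global optimality, efficiently and from ordinary episodes. Several questions remain. We do not know the optimal dependence on $k$, $m$ and $H$ in Corollary 1. The polynomial in Theorem 4 has high degree, and its oracle is in general a nonconvex optimization problem. Last-iterate guarantees and average-reward utilities are also open.

## Appendix A: Proofs for Section 4

### A.1 Proof of Proposition 1

This is the standard bracketing argument (Zhang, 2006; Huang et al., 2023). We include it because we need the Hellinger form.

Divide $[-1,1]^m$ into $K=\lceil nC_0\rceil^m$ equal cubes. For each cube that meets $\Theta$, pick $\theta$ in the intersection and put $\bar p=p_\theta+2\ell/(nC_0)$. Then $\bar p$ dominates every model of that cube and has mass at most $1+1/n$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every such $\bar p$ satisfies
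$$\prod_{j=1}^n\sqrt{\bar p(s_j)/d(s_j)}\le\frac K\delta\,\langle\sqrt{\bar p},\sqrt d\rangle^n.$$
For the cube of $\hat d$, the left side is at least $e^{-1/2}$. Hence $\langle\sqrt{\bar p},\sqrt d\rangle\ge1-(\frac12+\log(K/\delta))/n$, which gives $h^2(\bar p,d)\le(2+2\log(K/\delta))/n$. Also $h^2(\bar p,\hat d)\le\|\bar p-\hat d\|_1\le1/n$. Conclude with $h^2(\hat d,d)\le2h^2(\bar p,d)+2h^2(\bar p,\hat d)$. ∎

### A.2 Proof of Theorem 2

Part (i) follows from (3). For the other parts, write
$$B=2H,\quad W=C/\kappa,\quad d=d^\pi,\quad\hat d=\hat d_t,\quad\Delta=\sqrt d-\sqrt{\hat d}.$$
Then $B\ge2$, $W\ge1$, $\|\Delta\|_2\le\sigma$ and $W\sigma^2=\epsilon_0/(128H^2)$. Pointwise,
$$d\le2\hat d+2\Delta^2,\qquad|d-\hat d|\le2\sqrt{\hat d}\,|\Delta|+\Delta^2. \tag{7}$$
Since $\hat d\,b\le\kappa\nu$, this gives
$$\langle b,d\rangle\le2\kappa+2\sigma^2. \tag{8}$$
Let $\bar q(s)=\sum_a|q_{\omega^*}(s,a)|$ and $y=\sum_sb(s)\bar q(s)$. The envelope condition gives $\bar q/D\le Wb\le W$. Sums involving $1/D$ run over the states with $\nu(s)>0$.

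Let $b^U$ equal $1$ on $U$ and $b$ elsewhere. The modified return used in $g_t^U$ is distributed as a stopped rollout for $b^U$. Let $G^U$ and $\zeta^U$ be the quantities in (4) for $b^U$. Then
$$\mathbb E\,g_t^U=\sum_s\frac{d(s)}{D(s)}\sum_a\phi(s,a)\zeta^U(s,a). \tag{9}$$
Let $X$ be the inner product of $\omega^*$ with one of the $N$ vectors averaged in $g_t^U$.

**Bias.** We have $1-b=\hat d/D$, and $q_{\omega^*}$ vanishes on $U$. So replacing $d$ by $\hat d$ in (9) turns $\mathbb EX$ into $\langle G^U,\omega^*\rangle$. By (7) and Young's inequality,
$$|\mathbb EX-\langle G^U,\omega^*\rangle|\le B\sum_s\frac{\bar q}{D}\big(2\sqrt{\hat d}\,|\Delta|+\Delta^2\big)\le\frac1{2W}\sum_s\frac{\bar q^2\hat d}{D^2}+(2B^2+B)W\sigma^2.$$
The first term on the right is at most $y/2$, because $\bar q/D\le Wb$ and $\hat d\le D$.

**Fluctuation.** By the definitions of $u$ and $v$,
$$|X|\le\frac{B\big(|q_{\omega^*}(s,a)|+\pi(a|s)\bar q(s)\big)}{D(s)\beta(a|s)}\le2BWb(s). \tag{10}$$
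The first bound also gives $\mathbb E[\,|X|\mid s]\le2B\bar q(s)/D(s)$. Therefore, by (7),
$$\mathbb EX^2\le4B^2W\sum_s\frac{d\,b\,\bar q}{D}\le8B^2W(y+W\sigma^2).$$
Apply Bernstein's inequality, using $|X-\mathbb EX|\le4BW$ and $\log(1/\delta)/N\le\sigma^2$. With probability at least $1-\delta$,
$$\mathbb EX-\langle g_t^U,\omega^*\rangle\le\sqrt{16B^2W\sigma^2(y+W\sigma^2)}+\tfrac83BW\sigma^2\le\tfrac y2+\big(\tfrac12+8B^2+\tfrac83B\big)W\sigma^2.$$
Adding the bias and using $B\ge2$ gives
$$\langle G^U,\omega^*\rangle-y\le\langle g_t^U,\omega^*\rangle+12B^2W\sigma^2.$$

**End of the proof of (ii).** Assumption 1 at $\hat\lambda_t$, inequality (2) and $\|\hat\lambda_t-\lambda^\pi\|_1\le2\sigma$ imply
$$F(\lambda^*)-F(\lambda^\pi)\le\langle r,\lambda^*-\lambda^\pi\rangle+2\sigma.$$
Apply Theorem 1 with $b^U$. Here $\langle b^U,|q_{\omega^*}|\rangle=y$, and $\langle b^U,d\rangle\le d(U)+2\kappa+2\sigma^2$ by (8). We obtain the inequality in (ii) with additive error at most
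$$2B\kappa+13B^2W\sigma^2+2\sigma\le\big(\tfrac12+\tfrac{13}{32}+\tfrac1{16}\big)\epsilon_0\le\epsilon_0.$$

**Proof of (iii).** The bound (10) now applies to every unit vector, so $\|\xi\|_2\le2BWb(s)$. As $b\in[0,1]$, we have $\mathbb E\,e^{b(s)}\le e^{2\langle b,d\rangle}$. By Markov's inequality and (8), with probability at least $1-\delta$, the sample mean of $b$ is at most $2\langle b,d\rangle+\sigma^2\le4\kappa+5\sigma^2\le5\kappa$. Hence $\|g_t\|_2\le10BW\kappa=20HC$. ∎

### A.3 Proof of Theorem 3

**Lemma 1.** Suppose that $\langle g_t,\omega_t\rangle\le0$ and $\|g_t\|_2\le L$ for all $t\le T$, and let $\|\omega^*\|_2\le1$. Under each of the rules (a), (b) and (c), some $t\le T$ satisfies $\langle g_t,\omega^*\rangle\le\alpha L$.

**Proof.** *Rule (a).* We have $\|\omega_{t+1}\|_2^2\le\|\omega_t\|_2^2+\eta^2L^2$. Thus $\sum_t\langle g_t,\omega^*\rangle=\langle\omega_{T+1},\omega^*\rangle/\eta\le L\sqrt T\le\alpha LT$.

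*Rule (b).* Suppose the claim fails. Then every $g_t$ is nonzero, and $z_t=\langle\bar g_t,\omega^*-\omega_t\rangle\ge\alpha\|\bar g_t\|_2$.

We show by induction that $\|\omega_t-\omega^*\|_{M_t}\le R_t$, where $\|x\|_M^2=x^\top Mx$. This holds for $t=1$. If it holds at $t$, then $0\le z_t\le R_t$ by Cauchy–Schwarz, and
$$\|\omega_{t+1}-\omega^*\|_{M_{t+1}}^2=\|\omega_t-\omega^*\|_{M_t}^2+\frac{z_t^2-R_tz_t}{k}+\frac{R_t^2}{4k^2}\bar g_t^\top M_{t+1}^{-1}\bar g_t\le R_{t+1}^2.$$
In particular $\|\bar g_t\|_2\le R_t/\alpha$ for all $t$.

Put $x=T/k^2$. Then $R_{T+1}^2\le e^{x/4}$, so $\frac1k\operatorname{tr}M_{T+1}\le e^{x/4}(1+x/\alpha^2)$. On the other hand, $(\det M_{T+1})^{1/k}=(1+1/k)^{T/k}\ge2^x$. The AM–GM inequality and $\log(1+x)\le x/4+0.64$ give
$$x\log2\le x/2+0.64+2\log(1/\alpha).$$
This forces $x<11\log(e/\alpha)$, contradicting the choice of $T$.

*Rule (c).* The claim is trivial if some $g_t=0$. Otherwise we use the guarantee of Vaidya (1996): after $O(k\log(k/\alpha))$ cuts, each processed in polynomial time, the points of the cube that satisfy all cuts contain no Euclidean ball of radius $\alpha$. So some $\omega'$ with $\|\omega'-\omega^*\|_2\le\alpha$ violates some cut $t$. Then $\langle g_t,\omega'\rangle<\langle g_t,\omega_t\rangle\le0$, and the claim follows. ∎

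**End of the proof of Theorem 3.** Fix a policy $\pi^*$ attaining the maximum in the theorem, and a vector $\omega^*$ attaining $\epsilon_{\rm app}(\pi^*)$. Neither is random, and $|q_{\omega^*}|\le C\nu$. With probability at least $1-\delta$, the critic is accurate and the conclusions of Theorem 2 hold with $U=\emptyset$ in all iterations. Lemma 1 with $L=20HC$ then yields an iteration $t$ such that
$$F(\lambda^{\pi^*})-F(\lambda^{\pi_{\omega_t}})\le\epsilon/4+2H\epsilon_{\rm app}(\pi^*)+\epsilon/2.$$
By (2), each $F(\hat\lambda_t)$ is within $\sigma$ of the true utility. Selecting the output therefore loses at most $2\sigma\le\epsilon/4$. ∎

### A.4 Proof of Theorem 4

We first show that realizability limits where a change of action can send the agent. Write $d^\pi_{s'}$ for the state occupancy of $\pi$ started at $s'$, and put $d^\pi_\mu=\sum_{s'}\mu(s')d^\pi_{s'}$. Let $\mathcal S_0$ be the set of states reachable from $\rho$.

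**Lemma 2.** Suppose that $d^\pi\in\mathcal D$ for every policy $\pi$. There is a measure $\nu^\circ$ on $\mathcal S$, of mass at most $7m^2$, such that for all $\pi$, all $s\in\mathcal S_0$ and all $a,a'$,
$$d^\pi\le\nu^\circ,\qquad\sum_{s'}|P(s'|s,a)-P(s'|s,a')|\,d^\pi_{s'}\le\nu^\circ.$$

**Proof.** The set of all $d^\pi$ is convex (Puterman, 1994, Section 6.9). It lies in a Lipschitz image of a subset of $\mathbb R^m$, so its Hausdorff dimension is at most $m$. For a convex set this equals the affine dimension. Hence $E=\operatorname{span}\{d^\pi-d^{\pi'}\}$ has dimension at most $m$.

Let $\pi_0$ be the uniform policy, with state transition matrix $P_{\pi_0}$, and let $\Gamma=I-\gamma P_{\pi_0}^\top$. The flow equations give
$$\Gamma(d^\pi_\mu-d^{\pi_0}_\mu)=\gamma\sum_{s,a}d^\pi_\mu(s)\pi(a|s)\big(P(\cdot|s,a)-P_{\pi_0}(\cdot|s)\big).$$
Take $\mu=\rho$, and let $\pi$ agree with $\pi_0$ except that it plays $a$ at one state $s\in\mathcal S_0$. Then $d^\pi(s)>0$, so $P(\cdot|s,a)-P_{\pi_0}(\cdot|s)\in\Gamma E$. The same identity now shows that $d^\pi_\mu-d^{\pi_0}_\mu\in E$ for every $\pi$ and every $\mu$ supported on $\mathcal S_0$.

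By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is bounded by the vector's norm. Apply this to $E$ and $\Gamma E$ with the $\ell_1$ norm, and add up the absolute values of the basis vectors. We obtain measures $e$ and $e'$ on $\mathcal S_0$, each of mass at most $m$, such that $|f|\le\|f\|_1e$ for $f\in E$ and $|f|\le\|f\|_1e'$ for $f\in\Gamma E$. Consequently,
$$d^\pi\le d^{\pi_0}+2e,\qquad|P(\cdot|s,a)-P(\cdot|s,a')|\le2e',\qquad d^\pi_{e'}\le d^{\pi_0}_{e'}+2me.$$
Take $\nu^\circ=d^{\pi_0}+2d^{\pi_0}_{e'}+4me$. Its mass is at most $1+2m+4m^2\le7m^2$. ∎

The measure $\nu^\circ$ is used only in the analysis.

**Parameters.** Let $k=|\mathcal D_0||\Pi|$, and let $J$ be the least positive integer such that
$$J\epsilon_0\ge56m^2H^2\log_2(1+JC_0).$$
We allow at most $J$ phases, so $\|\bar\nu\|_1\le J$ and $0\le\phi_i\le C\nu$ with $C=|\mathcal A|J$. Choose $\kappa$ and $\sigma$ by (6), keep the notation $B,W$ of Appendix A.2, and set
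$$\eta=\frac{\epsilon_0}{8H^2},\qquad T=\Big\lceil\frac{4H^2C^2}{\epsilon_0^2}\Big\rceil.$$

**The actor's update.** At the start of a phase, draw $x_1,\dots,x_M$ independently from $\nu$. This requires no interaction with the MDP. Define the semi-inner product
$$(\omega,\omega')_\circ=\frac1M\sum_{l=1}^M\frac{q_\omega(x_l)q_{\omega'}(x_l)}{\nu(x_l)^2},$$
with seminorm $\|\cdot\|_\circ$. The simplex has diameter at most $C$ in this seminorm. Start from any vertex $\omega_1$, and choose $\omega_{t+1}$ in the simplex so that
$$\eta\langle g_t,\omega-\omega_{t+1}\rangle-(\omega_{t+1}-\omega_t,\omega-\omega_{t+1})_\circ\le\eta\epsilon_0\quad\text{for all }\omega\text{ in the simplex}. \tag{11}$$
This says that the concave quadratic $\eta\langle g_t,\omega\rangle-\frac12\|\omega-\omega_t\|_\circ^2$ has Frank–Wolfe duality gap at most $\eta\epsilon_0$ at $\omega_{t+1}$. Its curvature constant is at most $C^2$, so the Frank–Wolfe method finds such a point in $O(C^2/(\eta\epsilon_0))$ steps (Jaggi, 2013, Theorem 2). Each step maximizes over $i$ a linear combination of the values of $\phi_i$ at polynomially many pairs. This takes one oracle call and adds at most one candidate to the support.

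**The good event.** Let $\pi^*$ be a best policy in $\Pi$. Let $i^*=(p^*,\pi^*)$ be a candidate with $\|p^*-d^{\pi^*}\|_1\le\epsilon_0/(2H)$, and let $\omega^*$ be its vertex. With $\iota=\log(2kJT/\delta)$ and sufficiently large constants, take
$$n=\tilde O(m/\sigma^2),\qquad N=O(H^2W^2\iota/\epsilon_0^2),\qquad M=O(C^4H^4\iota/\epsilon_0^4).$$
Then, with probability at least $1-\delta$, the following hold in every iteration of every phase.

1. The critic has Hellinger error at most $\sigma$, and Theorem 2(ii) holds for $\pi^*$, $\omega^*$ and $U_{i^*}$.
2. For every $i$, each of $(g_t)_i$, $\tau_i$ and $2H\tilde d_t(U_i)$ is within $\epsilon_0$ of its conditional mean.
3. For every difference $w$ of two points of the simplex, $\|q_w\|_1\le\|w\|_\circ+\epsilon_0/H$.

Item 1 follows from Proposition 1 and Theorem 2. Item 2 follows from Hoeffding's inequality, since the summands are $O(HW)$ by (10).

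For item 3, Hoeffding's inequality shows that every $\mathbb E_\nu[\phi_i\phi_{i'}/\nu^2]$ is estimated to within $\epsilon_0^2/(4H^2)$. As $\|w\|_1\le2$, we get $\|q_w\|_1^2\le\mathbb E_\nu[(q_w/\nu)^2]\le\|w\|_\circ^2+\epsilon_0^2/H^2$.

We work on this event from now on. By (7), every function $f$ with $|f|\le C\nu$ satisfies
$$\sum_{s,a}\frac{d^\pi(s)}{D(s)}|f(s,a)|\le2\|f\|_1+2W\sigma^2. \tag{12}$$

**Step 1: Some phase completes.** Fix an iteration and a candidate $i$, and write $U=U_i$. Let $V$ and $V^U$ be the stopped values for $b$ and $b^U$. The two rollouts differ only if they visit $U$, so
$$0\le V^U(s')-V(s')\le B\sum_{l\ge0}\gamma^l\,\mathbb P_{s',\pi}(s_l\in U)=BH\,d^\pi_{s'}(U).$$
Moreover,
$$(\zeta^U-\zeta)(s,a)=\gamma I_{\omega_t}(s,a)\sum_{a'}\pi(a'|s)\big\langle P(\cdot|s,a)-P(\cdot|s,a'),V^U-V\big\rangle.$$
Lemma 2 therefore gives $|\zeta^U-\zeta|\le BH\nu^\circ(U)$ at reachable states. For $f=\phi_i$, the right side of (12) is at most $3$. By (9),
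$$\mathbb E\,\tau_i\le3BH\nu^\circ(U_i)+Bd^\pi(U_i)\le8H^2\nu^\circ(U_i).$$
By item 2, a candidate that ends a phase must have $\nu^\circ(U_i)>\epsilon_0/(8H^2)$.

Adding $p_i$ at least doubles $\bar\nu$ on $U_i$. After $J$ additions we would have $\nu_0\le\bar\nu\le(1+JC_0)\nu_0$, and states with $\nu_0(s)=0$ lie in no $U_i$. Each state would thus belong to at most $\log_2(1+JC_0)$ of the $J$ sets. Summing their $\nu^\circ$-masses would give
$$\frac{J\epsilon_0}{8H^2}<7m^2\log_2(1+JC_0),$$
contrary to the choice of $J$. So one of the first $J$ phases completes.

**Step 2: A completed phase returns a good policy.** Let $w_t=\omega_{t+1}-\omega_t$. Since $|q_{w_t}|\le C\nu$, equations (9) and (12) and items 2 and 3 give
$$\langle g_t,w_t\rangle\le B\big(2\|q_{w_t}\|_1+2W\sigma^2\big)+2\epsilon_0\le4H\|w_t\|_\circ+7\epsilon_0.$$
Apply (11) at $\omega^*$ and expand the semi-inner product. This yields
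$$\eta\langle g_t,\omega^*-\omega_t\rangle\le\tfrac12\|\omega^*-\omega_t\|_\circ^2-\tfrac12\|\omega^*-\omega_{t+1}\|_\circ^2-\tfrac12\|w_t\|_\circ^2+4\eta H\|w_t\|_\circ+8\eta\epsilon_0.$$
The two terms in $w_t$ sum to at most $8\eta^2H^2=\eta\epsilon_0$. Summing over $t$ and using $\langle g_t,\omega_t\rangle\le0$,
$$\frac1T\sum_{t=1}^T(g_t)_{i^*}\le\frac{C^2}{2\eta T}+9\epsilon_0\le10\epsilon_0.$$
In a completed phase, $\tau_{i^*}\le2\epsilon_0$ at every iteration. Items 1 and 2 then give
$$F(\lambda^{\pi^*})-F(\lambda^{\pi_{\omega_t}})\le(g_t^{U_{i^*}})_{i^*}+2H\tilde d_t(U_{i^*})+3\epsilon_0\le(g_t)_{i^*}+5\epsilon_0.$$
So some iterate has gap at most $15\epsilon_0$. Selecting the output loses at most $2\sigma\le\epsilon_0$, for a total of $16\epsilon_0=\epsilon$.

**Complexity.** We have $J=\tilde O(m^2H^2/\epsilon)$ and $\log k=\tilde O(m)+\log|\Pi|$. The number of episodes is at most
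$$JT(n+N)=\tilde O\big(|\mathcal A|^4J^5H^6(m+\log|\Pi|)\,\epsilon^{-6}\big).$$
There are at most $JT$ MLE calls and $O(JTC^2H^2/\epsilon^2)$ oracle calls, each with input of polynomial expected size.

For the last statement of the theorem, start from $\bar\nu=C_0\nu_0$ and take $J=1$ and $C=|\mathcal A|C_0$. Every $U_i$ is empty, so $\tau_i=0$ and the first phase completes. Step 2 does not use Lemma 2 and applies unchanged. ∎

### A.5 Proof of Proposition 2

Each construction has absorbing states *win* and *lose*, and the utility is the occupancy of *win*.

**(i)** We use a combination lock with rich observations, in the style of Sekhari et al. (2021). Let $\gamma=1-1/H$, so that $\gamma^H\ge1/4$. There are two actions and $H$ layers of $M=H4^H$ states each, and $\rho$ is uniform on the first layer. Independently in each layer, a uniformly random half of the states is *good* and a uniformly random action is *correct*.

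The correct action at a good state leads to a uniform good state of the next layer, or to *win* from the last layer. Every other pair leads to a uniform bad state of the next layer, or to *lose* from the last layer.

The policy that always plays the correct action is optimal. It wins with probability $1/2$, and its state is uniform in every layer. Its occupancy measure is thus a convex combination of $2H+2$ known distributions with disjoint supports: one for each layer and action, and one for each absorbing state. With these features, $k=C=2H+2$ and $\epsilon_{\rm app}=0$.

Let an algorithm use $K$ episodes, where we may assume $K+1\le2^H$, and run its output for one more episode. A $1/16$-optimal policy wins with probability at least $1/4$. A successful algorithm therefore wins this last episode with probability at least $1/8$.

Represent each state by its type, good or bad, and an index in $\{1,\dots,M/2\}$. The agent sees states through a uniformly random labeling of each layer. Draw the indices for all episodes and layers in advance. Some layer has a repeated index with probability at most $H(K+1)^2/M\le(K+1)2^{-H}$.

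Given no repetition, each observed label is uniform among the unused labels of its layer, whatever the history and the correct actions. Until the agent plays the whole correct sequence, every completed episode ends in *lose*. Up to that time, its observations can therefore be simulated independently of the correct sequence. It plays this sequence within $K+1$ episodes with probability at most $(K+1)2^{-H}$. Hence $2(K+1)2^{-H}\ge1/8$, as claimed.

**(ii)** Let $\rho$ be uniform on $2K$ states. Each has two actions, one of which is independently and uniformly chosen to be correct. The correct action leads to *win* and the other to *lose*. The state occupancies form a known one-parameter family.

Take as features the uniform distribution on the initial pairs and a point mass at *win*. For an optimal policy $\pi^*$, the parameter $(1-\gamma,\gamma)$ shows that $\epsilon_{\rm app}(\pi^*)\le1/H$. This error is positive because the features do not distinguish the initial actions.

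After $K$ episodes, at least half of the initial states are unseen. The output is wrong at each of them with probability $1/2$. The expected gap is thus at least $\gamma/4\ge\frac\gamma4H\epsilon_{\rm app}(\pi^*)$.

**(iii)** Let $\gamma=1/2$ and $k\ge4$. There is one initial state with $k-2$ actions, and action $a$ leads to *win* with unknown probability $\mu_a$ and otherwise to *lose*. Point masses give exact features with $C=k$, and the state occupancies again form a known one-parameter family.

By Markov's inequality, an action drawn from an $\epsilon$-optimal policy is a $(2\epsilon/\delta)$-optimal arm with probability at least $1-\delta$. For a small constant $\delta$, finding such an arm with probability at least $1-2\delta$ requires $\Omega(k/\epsilon^2)$ pulls in the worst case (Mannor and Tsitsiklis, 2004, Theorem 1). Each episode provides one pull. ∎
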